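# Sparse Marginalized Operators: Policy Evaluation with Polylogarithmically Many Bellman Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginalized operators can contract at a rate that does not depend on the horizon. However, their TD weights form a dense matrix, and estimating it looks at least as hard as evaluating the policy. We remove both obstacles. On every MDP with $n$ state-action pairs, random TD weights with $O(\log^2 n)$ nonzero entries per pair halve the error in mean square, for any discount factor $\gamma$, and this sparsity is optimal. Our main result is that sparse TD weights can be computed from Bellman backups alone. As a consequence, any policy in any finite MDP can be evaluated to relative accuracy $\varepsilon$ with $\mathrm{polylog}\big(n/((1-\gamma)\varepsilon)\big)$ backups and nearly linear additional time. Multi-step operators need order $(1-\gamma)^{-1}\log(1/\varepsilon)$ backups. The algorithm never accesses the entries or the transpose of the transition matrix, and it assumes neither reversibility nor mixing.

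## 1 Introduction

Policy evaluation algorithms spend most of their effort on Bellman backups. With effective horizon $H=(1-\gamma)^{-1}$, the one-step operator needs about $H\log(1/\varepsilon)$ of them. Multi-step operators such as Retrace (Munos et al., 2016) contract faster per application, but they pay by looking further ahead, and in the worst case they save nothing. Momentum improves $H$ to $\sqrt H$ on reversible chains. On general chains, no method whose iterates stay in the span of past Bellman errors approaches the fixed point faster than value iteration (Goyal and Grand-Clément, 2023; see also Lee and Ryu, 2023).

Tang, Rowland, Munos and Valko (2022) introduced a larger family, the *marginalized operators*, which combine Bellman errors through an arbitrary matrix of *TD weights*. They characterized the contraction rate, showed that the family can be strictly larger than the multi-step family, and proposed ways to estimate the weights. Their work leaves a basic question open: *are marginalized operators faster once the cost of finding the weights is counted?* There is reason for doubt, since the ideal weights are a dense matrix that encodes the value function of every reward.

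We show that they are faster, by an exponential factor in the dependence on the horizon. We first determine how sparse the TD weights of a horizon-free contraction can be (Section 3). We then give an algorithm that builds sparse weights from polylogarithmically many backups (Section 4). All proofs are in Appendix A.

Our scope is the evaluation of a fixed policy in a finite MDP, with exact backups and exact arithmetic. The exponents and constants in the algorithm are large. The result concerns the complexity of the problem, and we report no experiments.

## 2 Background

### 2.1 Markov decision processes and Bellman backups

Fix a finite MDP with $n\ge2$ state-action pairs, indexed by $z$ or $j$, and a discount $\gamma\in(0,1)$. Let $\pi$ be the target policy and $\mu$ a behavior policy whose support contains that of $\pi$. Let $P$ be the transition matrix on pairs under $\pi$, and let $r$ be the vector of mean rewards. Write
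$$\mathcal TQ=r+\gamma PQ,\qquad A=I-\gamma P,\qquad Q^\pi=A^{-1}r .$$

A *backup* is one evaluation of $\mathcal T$ at a vector of the algorithm's choice. The algorithm knows $n$ and $\gamma$, and sees the MDP only through backups. Once $r=\mathcal T0$ is known, each backup gives one product with $P$. Other work is counted in operations on real numbers, including floors, square roots and random draws.

### 2.2 Multi-step and marginalized operators

Let $d_z^\mu$ be the discounted visitation distribution of $\mu$ started from $z$. Given TD weights $w_z(j)$, put $D(z,j)=H\,d_z^\mu(j)\,w_z(j)$. The marginalized operator of Tang et al. (2022) is then
$$\mathcal M_DQ=Q+D(\mathcal TQ-Q).$$
Applying it costs one backup and one product with $D$. It transforms the Bellman error $b=\mathcal TQ-Q$ by
$$b\ \mapsto\ b-ADb. \tag{1}$$

We call $D$ *admissible* if $D\ge0$ and $D(z,j)>0$ only when $j$ is reachable from $z$ under $\pi$, in zero or more steps. In that case $d_z^\mu(j)>0$. So an admissible $D$ comes from nonnegative TD weights with the same nonzero pattern, and we work with $D$ directly. Marginalized importance sampling corresponds to $D=A^{-1}$.

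Multi-step operators with Markovian traces $c$ correspond to $D=\sum_t(\gamma P^{c\mu})^t$, and are computed with one backup per term. Consider a deterministic chain that ends in an absorbing state, with reward one there and zero elsewhere. Starting from $Q=0$, such a method still outputs zero at distance $t$ from the end after $t$ backups. Its relative error is therefore at least $\gamma^t$.

**Remarks on notation.** Inequalities, products, minima, square roots and positive parts $[\cdot]_+$ of vectors are entrywise. We write $e_j$ for a coordinate vector and set $\beta=\lceil\log_2n\rceil$. For a matrix $N$, the vector $\langle N\rangle$ lists the Euclidean norms of its rows.

## 3 Sparse Marginalized Operators

Tang et al. measure contraction over all inputs at once, which gives the rate $\|I-DA\|_\infty$. Sparse weights cannot do well in this sense. Take $P=\mathbf 1\mathbf 1^\top/n$ with $n$ even. Suppose row $z$ of $D$ has sum $S$ and is supported in a set of $n/2$ pairs containing $z$. Summing row $z$ of $I-DA$ inside and outside this set gives
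$$\|I-DA\|_\infty\ \ge\ |1-S(1-\gamma/2)|+\gamma|S|/2\ \ge\ \frac{\gamma}{2-\gamma}\ \ge\ 1-\frac2H .$$

An iterative algorithm, however, only needs to contract the error it currently has. We therefore draw $D$ at random and ask for contraction on each fixed input. Let $\bar d=\frac1n\sum_zd_z^\pi$, and define the norm
$$\|Q\|_\star^2=\sum_z\bar d(z)^2\,(AQ)(z)^2 .$$
Thus $\|Q-Q^\pi\|_\star$ is a weighted norm of the Bellman error of $Q$.

**Theorem 1.**

*(i) For every MDP, policy, discount and $\eta\in(0,1)$, there is a random admissible $D$ with $\mathbb ED=A^{-1}$ and at most $3n\beta^2/\eta^2$ nonzero entries in expectation, such that*
$$\mathbb E\|\mathcal M_DQ-Q^\pi\|_\star^2\le\eta^2\|Q-Q^\pi\|_\star^2\qquad\text{for all }Q. \tag{2}$$

*(ii) On the directed $n$-cycle with $\gamma=1-1/n$, every random real matrix $D$ that satisfies (2) with $\eta=1/2$ has at least $n(\ln n/72)^2$ nonzero entries in expectation.*

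So $\Theta(\log^2n)$ weights per pair are sufficient, and in the worst case necessary, to halve this norm with one backup. The lower bound allows biased and signed weights.

The idea behind (i) is to *spread* the Bellman error at each pair over its predecessors. Spreading it over $2^\ell$ pairs costs $2^\ell$ weights, but leaves so little at each pair that the errors from different sources average out. It is then enough to continue with a random fraction of about $2^{-\ell}$ of the sources.

**Related ideas.** The spreading step is a divisible sandpile (Levine and Peres, 2009), and is close to the reverse push method for PageRank (Andersen et al., 2007). Lofgren et al. (2016) combine pushes with sampling to estimate single entries of $A^{-1}$. The randomized telescoping sum follows Rhee and Glynn (2015).

## 4 Estimating TD Weights from Bellman Backups

The construction in Theorem 1 solves $n\beta$ auxiliary problems with full knowledge of $P$. Our main result obtains weights of similar quality from very few backups.

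**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and*
$$L=\Big\lceil C\log\frac{nH}{\varepsilon\delta}\Big\rceil .$$
*A randomized algorithm uses $O(L^{13})$ backups, $O(nL^{21})$ other operations and $O(nL^{10})$ memory, and outputs matrices $D_0,\dots,D_{L-1}$ with $O(L^8)$ nonzero entries in every row. The matrices do not depend on the reward. For each fixed reward and each fixed $Q_0$, with probability at least $1-\delta$, they are admissible and the iterates $Q_{t+1}=\mathcal M_{D_t}Q_t$ satisfy*
$$\|Q_L-Q^\pi\|_\infty\le\varepsilon\,\|Q_0-Q^\pi\|_\infty .$$

The theorem has three direct consequences.

- **New rewards.** Once the weights are built, each further reward that is chosen independently of them costs $L$ backups.
- **Off-policy data.** Suppose a replay buffer contains every state-action pair. A backup in its empirical MDP is one pass over the buffer. The batch TD fixed point is therefore found in polylogarithmically many passes with nearly linear memory, although the empirical model can have order $n^2$ entries.
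- **Linear systems.** Let $G$ have nonpositive off-diagonal entries, diagonal at most one, and row sums at least $1/H$. Adding an absorbing state turns $I-G$ into $\gamma P$. Hence $Gx=b$ can be solved with polylogarithmically many products with $G$ and none with $G^\top$.

**Related work on fast policy evaluation.** Operator splitting (Rakhsha et al., 2022) accelerates value iteration when a good approximate model is supplied. Ok et al. (2026) precondition with the long-run behavior of the chain. For the harder control problem, Jin et al. (2025) use $\tilde O(aH)$ backups together with $\tilde O(a^{-2})$ sampled transitions per pair, for any $a\in[1/H,1)$. One of these two counts is always polynomial in $H$.

**Related work on linear solvers.** Directed Laplacian solvers (Cohen et al., 2018) evaluate a policy in time nearly linear in the number of nonzero transitions, but they read and sparsify the entries of $P$. Jambulapati et al. (2023) recover preconditioners for structured symmetric matrices. For general matrices, Dereziński et al. (2026) prove that $\Omega(n)$ products are necessary without the transpose, even at condition number one. Theorem 2 shows that Bellman equations escape this bound. We know of no published method that reaches a polylogarithmic count on general MDPs from backups alone.

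### 4.1 A ladder of horizons

Let $K=\lceil\log_2H\rceil$. For $-1\le i\le K+1$, define
$$\alpha_i=2^i/H,\qquad A_i=\alpha_iI+\gamma(I-P),\qquad R_i=\alpha_iA_i^{-1}.$$
Then $A_0=A$, and moving up one level roughly halves the horizon. Up to scaling, $A_i^{-1}$ for $i\ge0$ is the weight matrix of an on-policy TD($\lambda$) operator. Let $\nu^\top=\frac1n\mathbf 1^\top R_{-1}$ and write $\nu(f)=\nu^\top f$. The distribution $\nu$ appears only in the analysis.

We take $C$ large enough that $\beta\le L$ and $K+1\le L$, and we set $q=20000L^6$. A *solve at level $i$* takes a vector $b$ and returns $x$ with
$$\|A_ix-b\|_\infty\le\frac{\|b\|_\infty}{4nHq}. \tag{3}$$
It may use fresh randomness of its own. Sections 4.2 and 4.3 build weights for $A_k$, where $0\le k\le K$, assuming solves at levels $k,\dots,K$. Section 4.4 removes this assumption.

### 4.2 Spreading all Bellman errors at once

Let $M\ge0$ be an $n\times n$ matrix. Its column $m_j$ represents the current location of the Bellman error that originated at $j$. We want to spread all $n$ columns with far fewer than $n$ solves. Give the columns distinct labels $\chi(j)\in\{\pm1\}^\beta$, using the binary digits of their indices.

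**Procedure $\mathrm{Spread}_k(M)$.** For $i=k,\dots,K$, do the following.

1. Assign the columns to $q$ buckets independently and uniformly. Set $\zeta=\|M\mathbf 1\|_\infty/(4nHq)$, using the current $M$.
2. For each bucket $B$, let $x_{B,0}$ be a level-$i$ solve of $\sum_{j\in B}m_j$. For $l=1,\dots,\beta$, let $x_{B,l}$ be a level-$i$ solve of $\sum_{j\in B}\chi_l(j)m_j$.
3. For each $B$ and $j\in B$, set
$$u_j=\Big[\sum_{l=1}^\beta\chi_l(j)\,x_{B,l}-(\beta-1)\,x_{B,0}-\frac{2\beta\zeta}{\alpha_i}\mathbf 1\Big]_+ \tag{4}$$
and replace $m_j$ by $m_j-A_ku_j$.

Return $U$, the sum over all rounds of the matrices with columns $u_j$, and the final matrix $N=M-A_kU$. Also draw one more bucket assignment and return
$$s=\Big(\sum_B\Big(\sum_{j\in B}Ne_j\Big)^2\Big)^{1/2}.$$

In step 3, for each $z$ and $B$, we evaluate (4) only for the column of $B$ whose label is the sign pattern of $(x_{B,1}(z),\dots,x_{B,\beta}(z))$, if there is one. The proof shows that all other entries are zero.

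**Lemma 3.** *The outputs satisfy $U\ge0$, $N\ge0$, $\nu(N\mathbf 1)\le\nu(M\mathbf 1)$ and $\langle N\rangle\le s$. Each row of $U$ has at most $Lq$ nonzero entries, and zero columns of $M$ are zero in $U$ and $N$. Moreover,*
$$\mathbb E\,\nu(s)\le25L\sqrt{L/q}\;\nu(M\mathbf 1).$$

Thus the total error mass does not grow, while the row norms become small. The key is the form of (4). Interference from the other columns in a bucket enters only by subtracting the value function of a *nonnegative* reward. The minimum of two such value functions is again one, so the truncation never creates negative error mass. This is why the losses at different horizons add up instead of multiplying.

### 4.3 Subsampling the spread errors

Once the columns are spread, a random half of them can stand in for the rest. The next procedure takes an *envelope* $\kappa\ge0$, meaning an entrywise bound on the Bellman errors it should handle.

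**Procedure $\mathrm{Weights}_k(\kappa)$.** Set $M_0=\mathrm{diag}(\kappa)$. For $\ell=0,\dots,L-1$, compute $(U_\ell,N_\ell,s_\ell)=\mathrm{Spread}_k(M_\ell)$. Then draw a diagonal matrix $\Sigma_\ell$ of independent uniform signs, and set $M_{\ell+1}=N_\ell(I+\Sigma_\ell)$. Return
$$D=\Big(\sum_\ell U_\ell\Big)\mathrm{diag}(\kappa)^{-1},\qquad \kappa'=\sqrt{2L}\sum_\ell s_\ell ,$$
where columns with $\kappa(j)=0$ are set to zero.

The matrices $M_\ell$ and $N_\ell$ may be dense, and they are never formed. At all times the current matrix is stored as $E-A_kW$, with $E$ diagonal and $W$ sparse. A product with it costs one backup.

**Lemma 4.** *The matrix $D$ is admissible and has at most $L^2q$ nonzero entries per row, and $\mathbb E\,\nu(\kappa')\le\nu(\kappa)/4$. For each fixed $b$ with $|b|\le\kappa$, with probability at least $1-3nL2^{-L}$,*
$$|b-A_kDb|\le\kappa' .$$

Starting from $\kappa_0=\mathbf 1$, let $(D_t,\kappa_{t+1})=\mathrm{Weights}_k(\kappa_t)$ for $t=0,\dots,L-1$. Define a random linear map $S_k$ by
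$$x_0=0,\qquad x_{t+1}=x_t+D_t(b-A_kx_t),\qquad S_kb=x_L .$$

**Corollary 5.** *For each fixed $b$, with probability at least $1-(3nL^2+2nH^2)2^{-L}$,*
$$\|S_kb-A_k^{-1}b\|_\infty\le2^{-L}\|b\|_\infty .$$

### 4.4 Bootstrapping across horizons

Define $S_{K+1}$ by the same iteration with $D_t=I/(\alpha_{K+1}+\gamma)$. Since $\alpha_{K+1}\ge2$, each step contracts by $1/3$, so the bound of Corollary 5 holds surely. We then build $S_K,S_{K-1},\dots,S_0$ in this order, implementing each solve with the map one level up.

**Procedure $\mathrm{Solve}_i(b)$.** Set $x=0$ and repeat the following $L$ times. Compute $\rho=b-A_ix$, and stop if $\rho=0$. Otherwise put $\sigma=\|\rho\|_\infty/16$, draw $\xi$ uniformly from $[0,1)$, and update
$$x\leftarrow x+\sigma\big\lfloor S_{i+1}\rho/\sigma+\xi\mathbf 1\big\rfloor . \tag{5}$$

The algorithm of Theorem 2 outputs the matrices that define $S_0$. Applying a finished map $S_i$ takes $L$ backups and makes no recursive calls, so the costs of the levels add up. The rounding in (5) lets us reuse $S_{i+1}$ on inputs computed from its own earlier outputs.

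**Related ideas.** Identifying the majority item of a bucket by bit tests is due to Cormode and Muthukrishnan (2005). Gradually reducing a diagonal shift is used by Cohen et al. (2016). Random rounding as a way to reuse randomness goes back to Saks and Zhou (1999), and Jin et al. (2025) apply a related device to MDPs.

## 5 Conclusion

Marginalized operators reduce the number of backups needed for policy evaluation from linear to polylogarithmic in the horizon, with the cost of estimating the TD weights included. The weights can be nonnegative and sparse, and they serve all rewards. Theorem 1 suggests that the exponents in Theorem 2 are far from the truth. Reducing them, and treating finite precision, sampled backups and function approximation, are natural next steps. Our argument relies on the linearity of $\mathcal T$ and does not cover the Bellman optimality operator.

## Appendix A: Proof of theoretical results

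### A.1 Proof of Theorem 1

**Part (i).** We have $\bar d>0$ and $\bar d^\top A=\frac{1-\gamma}{n}\mathbf 1^\top\ge0$. For a pair $j$ and $0\le\ell<\beta$, put $\theta(z)=2^{-\ell}\bar d(j)/\bar d(z)$. Let $u_{j,\ell}$ be the fixed point of the monotone $\gamma$-contraction
$$u\mapsto[e_j-\theta+\gamma Pu]_+ .$$
Set $u_{j,\beta}=A^{-1}e_j$. Since $\theta(j)=1$ when $\ell=0$, monotonicity gives
$$0=u_{j,0}\le u_{j,1}\le\dots\le u_{j,\beta}.$$

Define $\rho_{j,\ell}=\bar d\,(e_j-Au_{j,\ell})/\bar d(j)$, so that $\rho_{j,0}=e_j$ and $\rho_{j,\beta}=0$. For $\ell<\beta$, the fixed point equation gives
$$e_j-Au_{j,\ell}=\min(e_j+\gamma Pu_{j,\ell},\ \theta).$$
Hence $0\le\rho_{j,\ell}\le2^{-\ell}$, and $\rho_{j,\ell}=2^{-\ell}$ on the support of $u_{j,\ell}$. The entries of $\rho_{j,\ell}$ sum to at most one, because $\bar d^\top Au_{j,\ell}\ge0$. It follows that $u_{j,\ell}$ has at most $2^\ell$ nonzero entries and that $\|\rho_{j,\ell}\|_2^2\le2^{-\ell}$. Both bounds also hold for $\ell=\beta$.

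Let $a=3\beta/(2\eta^2)$ and $p_\ell=\min(1,a2^{-\ell})$. With independent $\xi_{j\ell}\sim\mathrm{Bernoulli}(p_\ell)$, define
$$De_j=\sum_{\ell=0}^{\beta-1}\frac{\xi_{j\ell}}{p_\ell}(u_{j,\ell+1}-u_{j,\ell}).$$
This matrix is admissible and has mean $A^{-1}$. The expected number of nonzero entries in a column is at most $\sum_\ell p_\ell2^{\ell+1}\le3\beta^2/\eta^2$.

For any $b$, telescoping gives
$$\bar d\,(b-ADb)=\sum_{j,\ell}\bar d(j)b(j)\Big(1-\frac{\xi_{j\ell}}{p_\ell}\Big)(\rho_{j,\ell}-\rho_{j,\ell+1}).$$
The random factors are independent and centered, with variance at most $2^\ell/a$. By nonnegativity, $\|\rho_{j,\ell}-\rho_{j,\ell+1}\|_2^2\le\frac32\,2^{-\ell}$. The expected squared norm of the sum is therefore at most $\frac{3\beta}{2a}\|\bar d\,b\|_2^2=\eta^2\|\bar d\,b\|_2^2$. By (1), this is (2).

**Part (ii).** Here $(PQ)(z)=Q(z+1)$ on $\mathbb Z_n$, and $\pi$ denotes the number. Since $\bar d$ is constant, (2) says that
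$$\mathbb E\|b-ADb\|_2^2\le\tfrac14\|b\|_2^2$$
for all real $b$, and hence for all complex $b$. Let $u$ be a uniformly random column of $D$, and let $k$ be its number of nonzero entries. Taking $b=e_j$ gives $\mathbb E\|Au\|_2^2\le9/4$.

For $t\in\mathbb Z_n$, put $\phi_t(z)=e^{2\pi\mathrm itz/n}$, $a_t=1-\gamma e^{2\pi\mathrm it/n}$ and $\hat u_t=\phi_t^*u$. Then $\phi_t^*A=a_t\phi_t^*$. Taking $b=\phi_t$ gives $\mathbb E|n-a_t\phi_t^*D\phi_t|\le n/2$. Since $|\phi_t^*D\phi_t|\le\sum_j|\phi_t^*De_j|$, we get $\mathbb E|\hat u_t|\ge1/(2|a_t|)$. For $1\le t\le n$ we have $|a_t|\le8t/n$, so
$$\mathbb E\,\frac1n\sum_t|\hat u_t|\ge\frac{\ln n}{16}. \tag{6}$$

We next claim that $\|u\|_2\le k\|Au\|_2$. If $k=n$, this follows from $\|A^{-1}\|_2=n$. If $k<n$, unroll $u=Au+\gamma Pu$ from $z$ up to the next zero of $u$. This gives $|u(z)|\le\sum_{0\le l<k}|(Au)(z+l)|$, which implies the claim.

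For $|t|\le n/2$ we have $|a_t|^2\ge4\gamma\sin^2(\pi t/n)\ge(t/n)^2$. For $k\ge1$, comparison with an integral yields
$$\frac1n\sum_t\frac1{|a_t|^2+k^{-2}}\le\frac{k^2}n+\pi k\le(1+\pi)k .$$
By Cauchy–Schwarz and Parseval, as in Carlson's inequality,
$$\frac1n\sum_t|\hat u_t|\le\sqrt{(1+\pi)k}\,\big(\|Au\|_2^2+k^{-2}\|u\|_2^2\big)^{1/2}\le3\sqrt k\,\|Au\|_2 .$$
The final bound is trivial for $k=0$. Taking expectations and using (6) gives $\frac{\ln n}{16}\le\frac92\sqrt{\mathbb Ek}$. ∎

### A.2 Properties of the ladder

Expanding the inverse gives
$$R_i=\frac{\alpha_i}{\alpha_i+\gamma}\sum_{t\ge0}\Big(\frac{\gamma}{\alpha_i+\gamma}\Big)^tP^t .$$
So $R_i$ is stochastic and $R_i\ge\frac{\alpha_i}{\alpha_i+\gamma}I$. In particular, $\nu$ is a probability vector, and
$$\nu\ge\frac{\mathbf 1}{2nH},\qquad R_{K+1}\ge\tfrac23I. \tag{7}$$

Since $\nu^\top A_{-1}\ge0$, we have $\nu^\top A_i\ge(\alpha_i-\alpha_{-1})\nu^\top$ for $i\ge0$. Multiplying this by $A_i^{-1}\ge0$ gives the second inequality in
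$$\nu^\top A_i\ge0,\qquad \nu^\top R_i\le\lambda_i\nu^\top,\qquad\lambda_i=(1-2^{-i-1})^{-1}. \tag{8}$$
Here $\lambda_i\le2$, and $\prod_{i\ge1}\lambda_i\le(1-\sum_{i\ge1}2^{-i-1})^{-1}=2$.

### A.3 Proof of Lemma 3

Let $M^{(i)}$ be the matrix at the start of round $i$, so that $M^{(k)}=M$ and $M^{(K+1)}=N$. Fix a round and assume inductively that $M^{(i)}\ge0$. Write $m_j$ for its columns and $m=\sum_jm_j$. Every right-hand side in step 2 has sup norm at most $\|m\|_\infty$, so every solve has residual at most $\zeta$.

**Step 1: interference acts as a threshold.** For $j\in B$, let $y_j$ be the vector inside the brackets in (4), and set $\theta_j=m_j-A_iy_j$. If the labels of $j$ and $j'$ differ in $h$ places, then
$$\sum_l\chi_l(j)\chi_l(j')-(\beta-1)=1-2h .$$
This equals $1$ for $j'=j$ and lies in $[-2\beta,-1]$ otherwise. The residuals of the solves contribute at most $(2\beta-1)\zeta$ in absolute value to $A_iy_j$, and $A_i\mathbf 1=\alpha_i\mathbf 1$. Therefore
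$$\sum_{j'\in B\setminus\{j\}}m_{j'}+\zeta\mathbf 1\ \le\ \theta_j\ \le\ 2\beta\sum_{j'\in B\setminus\{j\}}m_{j'}+4\beta\zeta\mathbf 1. \tag{9}$$
Define the nonnegative vectors
$$g_j=A_i^{-1}m_j,\qquad\tau_j=A_i^{-1}\theta_j,\qquad v_j=\min(g_j,\tau_j).$$
Then $y_j=g_j-\tau_j$, so $u_j=g_j-v_j$ and $0\le u_j\le g_j$. In particular, zero columns stay zero.

**Step 2: sparsity and decoding.** Suppose $u_j(z)>0$. By (9),
$$g_j(z)>\sum_{j'\in B\setminus\{j\}}g_{j'}(z)+\zeta/\alpha_i .$$
The number $x_{B,l}(z)$ is within $\zeta/\alpha_i$ of $\sum_{j'\in B}\chi_l(j')g_{j'}(z)$. Hence $\chi_l(j)x_{B,l}(z)>0$ for every $l$. So the sign pattern identifies $j$, and each row receives at most one nonzero entry per bucket and round.

**Step 3: positivity.** If $v_j(z)=g_j(z)$, then $v_j\le g_j$ and $P\ge0$ imply $(A_iv_j)(z)\ge m_j(z)\ge0$. If $v_j(z)=\tau_j(z)$, then likewise $(A_iv_j)(z)\ge\theta_j(z)\ge0$. Since $A_k=A_i-(\alpha_i-\alpha_k)I$, the new column is
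$$m_j-A_ku_j=A_iv_j+(\alpha_i-\alpha_k)u_j\ge0. \tag{10}$$
This completes the induction. By (8), $\nu(A_ku_j)\ge0$, so $\nu(M^{(i)}\mathbf 1)$ does not increase with $i$.

**Step 4: the part that is not moved is small.** Let $V_i$ have columns $v_j$. By $v_j^2\le g_j\tau_j$ and (9),
$$\alpha_i^2\langle V_i\rangle^2\le2\beta\sum_{j\ne j'\text{ in one bucket}}(R_im_j)(R_im_{j'})+4\beta\zeta\,R_im ,$$
where the sum is over ordered pairs. Two columns share a bucket with probability $1/q$, and (7) gives $\zeta\le\nu(m)/(2q)$. Conditionally on the earlier rounds,
$$\mathbb E\,\alpha_i^2\langle V_i\rangle^2\le\frac{2\beta}q\Big(R_im+\tfrac12\nu(m)\mathbf 1\Big)^2 .$$
Jensen's inequality and $\nu(R_im)\le2\nu(m)$ now give
$$\mathbb E\,\alpha_i\nu(\langle V_i\rangle)\le4\sqrt{\beta/q}\;\nu(M\mathbf 1). \tag{11}$$

**Step 5: summing over horizons.** Since $A_i=A_{i+1}-\alpha_iI$,
$$R_{i+1}A_iv_j=2\alpha_iv_j-\alpha_iR_{i+1}v_j\le2\alpha_iv_j .$$
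The term $(\alpha_i-\alpha_k)u_j$ vanishes for $i=k$, and is at most $\alpha_ig_j=R_im_j$ otherwise. So (10) gives
$$0\le R_{i+1}M^{(i+1)}\le2\alpha_iV_i+\mathbb I[i>k]\,R_{i+1}R_iM^{(i)} .$$
Put $h_i=\langle R_iM^{(i)}\rangle$. The triangle inequality for row norms gives
$$h_{i+1}\le2\alpha_i\langle V_i\rangle+\mathbb I[i>k]\,R_{i+1}h_i .$$
Apply $\nu$ and unroll the at most $L$ rounds, using (8) and (11):
$$\mathbb E\,\nu(h_{K+1})\le16L\sqrt{\beta/q}\;\nu(M\mathbf 1).$$
By (7), $\langle N\rangle\le\frac32h_{K+1}$.

Finally, $N\ge0$ implies $s\ge\langle N\rangle$. Over the last bucket assignment, $\mathbb Es^2\le\langle N\rangle^2+(N\mathbf 1)^2/q$, and so $\mathbb Es\le\langle N\rangle+N\mathbf 1/\sqrt q$. Combining these bounds with $\beta\le L$ proves the lemma. ∎

### A.4 Proofs of Lemma 4 and Corollary 5

**Lemma 4.** Nonnegativity and sparsity follow from Lemma 3. For admissibility, consider the vectors supported on the pairs from which $j$ is reachable. They form a subspace that contains $e_j$ and is invariant under $P$, and hence under every $A_i$ and $A_i^{-1}$. Since $0\le u_j\le A_i^{-1}m_j$, both $u_j$ and $m_j$ remain in this subspace throughout.

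Over the signs, $\mathbb EM_{\ell+1}=N_\ell$. With Lemma 3, this gives $\mathbb E\,\nu(M_\ell\mathbf 1)\le\nu(\kappa)$ for all $\ell$. Hence
$$\mathbb E\,\nu(\kappa')\le\sqrt{2L}\cdot L\cdot25L\sqrt{L/q}\;\nu(\kappa)=\nu(\kappa)/4 .$$

Write $b=M_0f$, where $|f|\le\mathbf 1$ and $f(j)=0$ whenever $\kappa(j)=0$. Summing the identities $M_{\ell+1}=M_\ell-A_kU_\ell+N_\ell\Sigma_\ell$ gives
$$b-A_kDb=M_Lf-\sum_{\ell=0}^{L-1}N_\ell\Sigma_\ell f .$$
A column of $M_L$ is nonzero only if all of its $L$ signs are positive. So $M_L=0$ except with probability at most $n2^{-L}$.

The matrix $N_\ell$ and the vector $s_\ell\ge\langle N_\ell\rangle$ are determined before $\Sigma_\ell$ is drawn. By Hoeffding's inequality, for each $z$ and $\ell$,
$$\mathbb P\Big(|(N_\ell\Sigma_\ell f)(z)|>\sqrt{2L}\,s_\ell(z)\Big)\le2e^{-L}.$$
The total failure probability is at most $n2^{-L}+2nLe^{-L}\le3nL2^{-L}$. ∎

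**Corollary 5.** By linearity, assume $\|b\|_\infty=1$. The residuals $b_t=b-A_kx_t$ satisfy $b_{t+1}=b_t-A_kD_tb_t$, and $(b_t,\kappa_t)$ is determined before $D_t$ is built. Applying Lemma 4 conditionally $L$ times shows that $|b_L|\le\kappa_L$, except with probability at most $3nL^22^{-L}$. On that event, (7) gives
$$\|S_kb-A_k^{-1}b\|_\infty\le H\|\kappa_L\|_\infty\le2nH^2\nu(\kappa_L).$$
Since $\mathbb E\,\nu(\kappa_L)\le4^{-L}$, Markov's inequality shows that the right side exceeds $2^{-L}$ with probability at most $2nH^22^{-L}$. ∎

### A.5 Proof of Theorem 2

**Cost.** One call to Spread makes at most $Lq(\beta+1)=O(L^8)$ solves. Each map $S_k$ needs $L^2$ calls to Spread, and at most $L$ maps are built. So there are $O(L^{11})$ solves and $O(L^{12})$ updates of the form (5). Each update takes $O(L)$ backups and $O(L)$ products with matrices that have $O(nL^8)$ nonzero entries. Forming right-hand sides, decoding and computing $s$ cost less. The totals are $O(L^{13})$ backups and $O(nL^{21})$ operations. Storing the $O(L^2)$ weight matrices takes $O(nL^{10})$ memory. Only products with $P$ are used, so the output does not depend on $r$.

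**The ideal run.** For the analysis, consider a run with the same random draws in which $S_{i+1}\rho$ in (5) is replaced by $A_{i+1}^{-1}\rho$. For $0\le i\le K$,
$$I-A_iA_{i+1}^{-1}=\tfrac12R_{i+1},\qquad\|A_i\|_\infty\le4 .$$
Rounding changes each coordinate by at most $\sigma$. So each update multiplies $\|\rho\|_\infty$ by at most $\frac12+\frac4{16}=\frac34$. For large $C$ we have $(3/4)^L\le1/(4nHq)$, and every ideal solve satisfies (3) surely. Lemmas 3 and 4 and Corollary 5 therefore apply to the maps $S_k^\circ$ built in the ideal run. Set $S^\circ_{K+1}=S_{K+1}$.

In the ideal run, the construction of $S_k^\circ$ depends only on the random draws made during that construction. An update (5) made while building $S_k^\circ$ has $i+1>k$. Its input $\rho$ is therefore independent of $S_{i+1}^\circ$, and its shift $\xi$ is independent of both.

**Comparison with the real run.** Fix one update of the ideal run. By Corollary 5,
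$$\|S_{i+1}^\circ\rho-A_{i+1}^{-1}\rho\|_\infty\le2^{-L}\|\rho\|_\infty=16\cdot2^{-L}\sigma ,$$
except with probability at most $(3nL^2+2nH^2)2^{-L}$. For real $y$ and $y'$, the probability that $\lfloor y+\xi\rfloor\ne\lfloor y'+\xi\rfloor$ is at most $|y-y'|$. So the two vectors are rounded to the same point, except with a further probability of at most $16n2^{-L}$.

If they are rounded to the same point at every update, then the real run coincides with the ideal run, by induction on the updates in chronological order. By a union bound, the two runs differ with probability $O(nH^2L^{14}2^{-L})$.

**Accuracy.** Let $b=\mathcal TQ_0-Q_0=A(Q^\pi-Q_0)$, so that $\|b\|_\infty\le2\|Q_0-Q^\pi\|_\infty$. The iterates of the theorem satisfy $Q_L=Q_0+S_0b$. Apply Corollary 5 to $S_0^\circ$ and this fixed $b$. Outside an event of probability $O(nH^2L^{14}2^{-L})$, the output matrices are admissible and
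$$\|Q_L-Q^\pi\|_\infty\le2^{1-L}\|Q_0-Q^\pi\|_\infty .$$
For a large enough absolute constant $C$, this probability is at most $\delta$ and $2^{1-L}\le\varepsilon$. ∎
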